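\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{asum}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\LARGE A sharp order threshold for semi-parametric\\[1mm]
goodness-of-fit testing of stationary INAR models}\\[6mm]
Claude. Autonomous unpublished manuscript
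\end{center}

\begin{abstract}
When a goodness-of-fit test rejects an integer-valued autoregressive (INAR) model of order $p$, either the INAR mechanism is wrong or the order is too small. We determine how large an order can be ruled out with $n$ observations. The null hypothesis is a stationary INAR($p_n$) process with unspecified innovation distribution, and the thinning may be binomial, Poisson, geometric or unspecified as well. The alternatives are all stationary count processes with finite mean and trivial tail $\sigma$-fields that are not INAR of any finite or infinite order. We prove that a test which keeps its level and is consistent against all of them exists if and only if $n-p_n\to\infty$. The test is explicit and, although conservative, valid at every sample size without moment conditions. It remains consistent even at orders where a binomial INAR model fits the data with conditional likelihood one. Among geometrically $\beta$-mixing processes with exponential tails, it detects departures of size $C(\log n)^3/\sqrt{n-p}$ in a generating-function distance. Up to the logarithmic factor, this rate is optimal whenever $p/n$ stays bounded away from one.
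\end{abstract}

\section{Introduction}\label{sec:intro}

Integer-valued autoregressive (INAR) models describe a count time series as a population that reproduces and receives immigrants. The first-order model goes back to \citet{mck} and \citet{alosh}. Its extension to order $p$ by \citet{duli} reads
\begin{equation}\label{eq:inar}
X_t=\sum_{j=1}^p\alpha_j\circ X_{t-j}+\varepsilon_t,\qquad
\alpha_j\circ X_{t-j}=\sum_{i=1}^{X_{t-j}}\xi_i^{(t,j)},\qquad t\in\Z .
\end{equation}
The innovations $\varepsilon_t$ have a distribution $G$ on $\N_0=\{0,1,\ldots\}$, and the counting variables $\xi_i^{(t,j)}$ have a distribution $F_j$ on $\N_0$ with mean $\alpha_j$. All variables drawn at time $t$ are independent of each other and of the past. Bernoulli distributions $F_j$ give the usual binomial thinning, and general $F_j$ were studied by \citet{latour}. If $G$ and all $F_j$ are Poisson, one obtains the INARCH($p$) model, a discrete-time Hawkes process \citep{kirchner}.

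Goodness-of-fit tests for \eqref{eq:inar} were first developed for parametric $G$; see \citet{meikar} and \citet{hudecova}. \citet{goto} test the counting sequence. \citet{fjw} asked whether the INAR structure can be checked with $G$ left unspecified. They compare two estimators of a joint probability generating function (pgf), one of which uses the semi-parametric estimator of \citet{drost}. Supporting bootstrap theory is given by \citet{fj}. In this theory, the thinning is binomial, the order is fixed, the level is asymptotic, and $p+4$ moments are required. Consistency is obtained, under convergence assumptions on the misspecified fit, for departures that are visible in a fixed number of consecutive observations.

A rejection at a fixed order says little about the INAR mechanism itself. In the simulations of \citet{fjw}, for instance, the first-order test reacts to INGARCH data and also to INAR(2) data. To rule out the mechanism, we would like to test
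\begin{equation}\label{eq:null}
H_0(p):\ (X_t,\,t\in\Z)\text{ is a stationary INAR process of order at most }p
\end{equation}
with $p=p_n$ as large as the sample $X_1,\ldots,X_n$ permits. We find the exact limit. Take as alternatives all stationary processes with finite mean and trivial tail $\sigma$-fields that are not INAR($\infty$). Then $H_0(p_n)$ can be tested consistently against all of them if and only if
\begin{equation}\label{eq:threshold}
n-p_n\longrightarrow\infty .
\end{equation}
This holds for binomial thinning, and it still holds when each of the $p+1$ distributions $G,F_1,\ldots,F_p$ is unspecified.

Sufficiency is the unexpected direction. An order such as $n-\log\log n$ leaves $\log\log n$ complete equations for almost $n$ unknown coefficients. With probability tending to one, the binomial INAR model then satisfies these equations exactly, and the statistic of \citet{fjw} is zero. Two observations lead to a consistent test nevertheless. First, the logarithm of the conditional pgf is linear in the past counts. By a monotonicity inequality, the joint influence of all distant lags is therefore controlled by sample covariances that involve one distant lag at a time. Second, stationarity allows us to replace each of these covariances by its average over the part of the sample in which that lag is observed. This removes the cost of searching through $p$ lags.

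The limits of model testing have been studied for other hypotheses. \citet{bickel} showed that linearity of a real-valued process cannot be tested perfectly if the filter is unrestricted. \citet{ryabko} characterized the fixed hypotheses about finite-alphabet ergodic processes that admit a consistent test. His proof also uses stationarity to compare a sample with its shorter windows, and our second observation is of that type. \citet{petrillo} constructs a finite-sample valid and consistent test of the Cox hypothesis for point processes. These results concern hypotheses that do not grow with $n$. We know of no earlier result that locates the largest testable order of a count autoregression.

Section \ref{sec:main} states the main theorem, constructs the test, and establishes its level and its power under fixed and local alternatives. Section \ref{sec:limits} shows that \eqref{eq:threshold} is necessary. Section \ref{sec:concl} discusses limitations and open questions. The proofs are collected in Appendix \ref{sec:proofs}.

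\section{Goodness-of-fit test for INAR models of high order}\label{sec:main}

\subsection{Conditional probability generating function and main result}

The type of thinning is specified by a class $\cC$ of counting distributions. The following condition is in force throughout.

\begin{asum}\label{as:C}
$\cC$ is a weakly closed set of distributions on $\N_0$ with mean at most one. It contains the point mass $\delta_0$, and it contains distributions with finite variance and arbitrarily small positive mean.
\end{asum}

Examples are the Bernoulli distributions, the Poisson or the geometric distributions with mean at most one, and the set of all distributions on $\N_0$ with mean at most one.

For $k\in\N\cup\{\infty\}$, let $\Theta_k$ consist of all $\theta=(G,F_1,F_2,\ldots)$ such that $G$ is any distribution on $\N_0$, $F_j\in\cC$, $F_j=\delta_0$ for $j>k$, and the means satisfy $\sum_j\alpha_j\le1$. Write $g$ and $f_j$ for the pgfs of $G$ and $F_j$, and put
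\begin{equation}\label{eq:resid}
e_t(u;\theta)=u^{X_t}-g(u)\prod_{j\ge1}f_j(u)^{X_{t-j}},\qquad u\in[0,1].
\end{equation}
Let $\cF_t=\sigma(X_l,\,l\le t)$ and $\cG_t=\sigma(X_l,\,l\ge t)$. We call a process \emph{INAR($k$)} if it is strictly stationary and, for some $\theta\in\Theta_k$,
\begin{equation}\label{eq:cpgf}
E\big(e_t(u;\theta)\mid\cF_{t-1}\big)=0\quad\text{for all }u\in[0,1].
\end{equation}
This says that the conditional law of $X_t$ is the one prescribed by \eqref{eq:inar}, and for $k=p$ it is the precise meaning of $H_0(p)$. Zero coefficients and the boundary case $\sum_j\alpha_j=1$ are allowed. Neither moments nor ergodicity are assumed under the null.

We call a count process \emph{regular} if it is strictly stationary, $\mu=EX_0<\infty$, and both tail $\sigma$-fields $\bigcap_t\cF_t$ and $\bigcap_t\cG_t$ are trivial. Regular processes are ergodic. Every stationary strongly mixing count process with finite mean is regular, however slowly its mixing coefficients decay.

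\begin{Theorem}[Sharp order threshold]\label{thm:main}
Let Assumption \ref{as:C} hold, let $\gamma\in(0,1)$, and let $(p_n)$ be a sequence of positive integers. The following are equivalent.
\begin{itemize}
\item[(i)] $n-p_n\to\infty$.
\item[(ii)] There are possibly randomized tests $\varphi_n=\varphi_n(X_1,\ldots,X_n)$ with $\limsup_n\sup_{H_0(p_n)}E\varphi_n\le\gamma$ such that $E\varphi_n\to1$ for every regular process that is not INAR($\infty$).
\end{itemize}
Under (i), one may take the test \eqref{eq:test} below, which has level $\gamma$ for every $n$.
\end{Theorem}

That (i) implies (ii) follows from Theorems \ref{thm:level} and \ref{thm:cons}. The converse is proved in Section \ref{sec:limits}.

\begin{Remark}[Unknown and infinite order]
The choice $p_n=\lceil n/2\rceil$ requires no order selection. The resulting test keeps its level for every INAR($p$) process once $n\ge2p$, and it detects every regular process that is not INAR($\infty$). One cannot ask for consistency against all INAR($\infty$) processes as well. In a subcritical one with finite mean, deleting all births at lags beyond $p$, together with their descendants, changes the sample with probability $O(n\sum_{j>p}\alpha_j)$. For geometrically decaying coefficients and $p=\lceil n/2\rceil$, this tends to zero.
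\end{Remark}

\subsection{Goodness-of-fit test statistics}

Let $1\le p<n$ and $m=n-p$. The times $p+1,\ldots,n$ are those at which all regressors are observed, and we abbreviate averages over them by
\[
\av{A_t}=\frac1m\sum_{t=p+1}^nA_t .
\]
Let $\nu$ be the law of the following vector $\bu=(u_0,\ldots,u_s)$ of random length. The order $s\in\N$ has probability $2^{-s}$. Given $s$, the entries are independent, $u_0$ is uniform on $[1/2,1]$, and $u_1,\ldots,u_s$ are uniform on $[0,1]$. Let $\|\cdot\|$ be the norm of $L_2(\nu)$, and set
\[
v_t(\bu)=\prod_{j=1}^su_j^{X_{t-j}},\qquad
\widetilde v_t(\bu)=\prod_{j=1}^{\min(s,\,t-1)}u_j^{X_{t-j}} .
\]
The empirical and the population distance from the INAR($k$) class are
\begin{equation}\label{eq:S}
S_n(k)=\inf_{\theta\in\Theta_k}\big\|\av{e_t(u_0;\theta)\widetilde v_t(\bu)}\big\|,\qquad
d_k=\inf_{\theta\in\Theta_k}\big\|E\big(e_0(u_0;\theta)v_0(\bu)\big)\big\|,
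\end{equation}
for $k\le p$ and $k\le\infty$, respectively. Both lie in $[0,1]$. For binomial thinning and $s=p$, the average in \eqref{eq:S} is, up to sign, the pgf difference of \citet{fjw}. We combine all orders $s$, as in an integrated conditional moment test \citep{bierens}, and we minimize over $\theta$ instead of inserting an estimator.

The statistic $S_n(p)$ alone cannot reach the threshold \eqref{eq:threshold}.

\begin{Prop}[Perfect fit]\label{prop:fit}
Let $(X_t)$ be strictly stationary with finite mean, and let $1\le n-p=o(\log n)$. With probability tending to one, there is a lag $j\in\{1,\ldots,p\}$ with $X_t=X_{t-j}$ for all $t=p+1,\ldots,n$.
\end{Prop}

For the proof, see Subsection \ref{pr:fit}. On this event, the binomial INAR model with $\alpha_j=1$ and $G=\delta_0$ has conditional likelihood one, and $S_n(p)=0$.

A second statistic therefore has to judge whether distant lags matter at all. Put
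\[
K=1+\big\lfloor\sqrt{\log m}\big\rfloor,\qquad \kappa=\min(K,p),\qquad
\widehat\mu=\max_{1\le j\le\kappa}\av{X_{t-j}},\qquad Y_t^{(k)}=(X_t,\ldots,X_{t-k}).
\]
Divide time, backwards from $n$, into the blocks $I_i=\{n-im+1,\ldots,n-(i-1)m\}$, $i\ge1$. Thus $\av{\cdot}$ averages over $I_1$, and lag $j\le p$ is observed throughout the first $r_j=\lfloor(n-j)/m\rfloor\ge1$ blocks. For a block $I$ and $1\le k<j\le p$, let $\bar X_{I,j}=m^{-1}\sum_{t\in I}X_{t-j}$ and
\[
\rho_{k,j}(I)=\sum_{y\in\N_0^{k+1}}\Big|\frac1m\sum_{t\in I}\one\{Y_t^{(k)}=y\}\,(X_{t-j}-\bar X_{I,j})\Big| .
\]
This is the largest sample covariance on $I$ between $X_{t-j}$ and a function of $Y_t^{(k)}$ with values in $[-1,1]$. We average over $k$, add a term for unusually large counts, and take the worst lag:
\begin{equation}\label{eq:R}
Z_j(I)=\frac1K\sum_{k=1}^{\min(K,\,j-1)}\rho_{k,j}(I)+\frac1m\sum_{t\in I}\big(X_{t-j}-m^{1/4}\big)^+,\qquad
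R_n=\max_{1\le j\le p}\frac1{r_j}\sum_{i=1}^{r_j}Z_j(I_i).
\end{equation}
All these statistics depend on $X_1,\ldots,X_n$ only. Our test rejects, $\varphi_n=1$, if and only if
\begin{equation}\label{eq:test}
\text{(a)}\quad S_n(p)^2>\frac1{2\gamma m}
\qquad\text{or}\qquad
\text{(b)}\quad S_n(\kappa)^2>\frac{96}{\gamma}\,2^{\widehat\mu}\big(\sqrt{R_n}+m^{-1/4}\big).
\end{equation}
For $p\ge n$, we set $\varphi_n=0$. Rule (a) provides the local power. Rule (b) rejects if no short INAR model fits and the dependence at distant lags is too weak to explain the misfit. It is this rule that attains the threshold.

\subsection{Finite-sample theory}

The first lemma bounds the misfit of a short model when the true order is $p$.

\begin{Lemma}[Reduction to a short model]\label{lem:reduce}
Suppose that $H_0(p)$ holds with parameter $\theta$, and put $W=\sum_{j=1}^p\alpha_jZ_j(I_1)$. There is a random variable $M\ge0$ with $EM\le m^{-1/4}$ such that
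\[
S_n(\kappa)^2\le16\cdot2^{\widehat\mu}\,(W+M).
\]
\end{Lemma}

The variable $W$ involves the unknown coefficients. The obvious bound $\max_jZ_j(I_1)$ is useless for $m=o(\log n)$, because of Proposition \ref{prop:fit}. Stationarity provides a substitute.

\begin{Lemma}[From the last block to all blocks]\label{lem:shift}
In the situation of Lemma \ref{lem:reduce}, we have $E\big(W\,\one\{R_n\le x\}\big)\le x$ for every $x\ge0$.
\end{Lemma}

Neither bound deteriorates as $p$ grows with $m$ fixed. Together they give the level.

\begin{Theorem}[Level of $\varphi_n$ under $H_0(p)$]\label{thm:level}
For all $n,p\in\N$, all $\gamma\in(0,1)$ and every process in $H_0(p)$, we have $E\varphi_n\le\gamma$.
\end{Theorem}

These three statements are proved in Subsections \ref{pr:reduce}--\ref{pr:level}.

\subsection{Power properties}

\subsubsection{Power under fixed alternatives}

The next theorem covers bounded and unbounded orders. It needs no Markov property, no mixing rate and no assumption on a pseudo-true parameter.

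\begin{Theorem}[Consistency of $\varphi_n$]\label{thm:cons}
Let $n-p_n\to\infty$ and $q=\limsup_np_n\in\N\cup\{\infty\}$. If $(X_t)$ is regular and not INAR($q$), then $d_q>0$ and $E\varphi_n\to1$.
\end{Theorem}

The proof, in Subsection \ref{pr:cons}, shows that $S_n(\kappa)\ge d_q-o_P(1)$ and $R_n=o_P(1)$. The second fact explains why no growth rate is needed for $m$. At most $m$ lags are observed on exactly $r$ blocks, and for each of them a spurious covariance has probability exponentially small in $rm$. The resulting bound $m\sum_{r\ge1}e^{-crm}$ does not involve $n$.

\begin{Example}[INGARCH and DAR alternatives]
Let the thinning be binomial. An INAR($\infty$) process with finite variance has conditional mean $E\varepsilon_t+\sum_j\alpha_jX_{t-j}$ and conditional variance $\operatorname{Var}\varepsilon_t+\sum_j\alpha_j(1-\alpha_j)X_{t-j}$. If it is conditionally Poisson with positive intensity, these agree, so $\sum_j\alpha_j^2X_{t-j}$ is constant. A first non-zero $\alpha_j$ would make $X_{t-j}$ a function of its own past. Hence all $\alpha_j$ vanish, and the intensity is constant. Stationary Poisson INARCH(1) and INGARCH(1,1) processes with non-constant intensity are therefore not INAR($\infty$). They are regular by \citet{neumann}. The Poisson DAR(1) process with dependence parameter in $(0,1)$ is also regular and not INAR($\infty$), since its conditional variance is quadratic in $X_{t-1}$. So all non-INAR alternatives simulated by \citet{fjw} are detected whenever $n-p_n\to\infty$.
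\end{Example}

\subsubsection{Power under local alternatives}

Let $\beta(h)$ be the coefficient of absolute regularity between $\cF_0$ and $\cG_h$. For $a\in(0,1/2]$, let $\mathcal M(a)$ be the class of strictly stationary count processes with
\[
\beta(h)\le a^{-1}e^{-ah}\quad\text{and}\quad P(X_0>h)\le a^{-1}e^{-ah}\qquad\text{for all }h\in\N .
\]
The following bounds are uniform over this class, so they apply to triangular arrays.

\begin{Theorem}[Detection rate]\label{thm:local}
Let $a\in(0,1/2]$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] There is a constant $C=C(a,\gamma)$ such that, for all $1\le p<n$ and every process in $\mathcal M(a)$,
\[
d_p\ge C\,\frac{(\log n)^3}{\sqrt{n-p}}\qquad\text{implies}\qquad E\varphi_n\ge1-\frac1n .
\]
\item[(ii)] There is an absolute constant $c>0$ with the following property. For each $\delta\in(0,1/2]$, the class $\mathcal M(a)$ contains a process with $d_p\ge c\delta$ for all $p$, against which every level-$\gamma$ test of $H_0(p)$ has power at most $\gamma+\delta\sqrt n$.
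\end{itemize}
\end{Theorem}

Subsection \ref{pr:local} gives the proof. If $p/n$ is bounded away from one, the optimal detection rate over $\mathcal M(a)$ is thus $n^{-1/2}$, up to a factor $(\log n)^3$. Enlarging the null from order one to order $n/2$, with unspecified thinning at every lag, costs at most this factor in the rate.

\section{Limits of testability}\label{sec:limits}

Even if no complete equation of \eqref{eq:inar} is observed, $H_0(p)$ restricts the stationary law of the sample. The necessity of \eqref{eq:threshold} therefore requires a fixed alternative that INAR processes of order about $n$ can imitate.

Take $F\in\cC$ with mean $\alpha\in(0,1/4]$ and variance $\sigma^2<\infty$. Consider a branching random walk on $\Z$ started from one particle at $0$. A particle at $l$ has independent $F$-distributed numbers of children at $l$ and at $l+1$. Let $C_k(l)$ be the number of particles of generation $k$ at $l$. For every $k\ge0$ and $\tau\in\Z$, draw a Poi(1) number of copies $C^{(k,\tau,i)}$ of $C_k$, with all numbers and copies independent, and put
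\begin{equation}\label{eq:XF}
X_t^F=\sum_{k\ge0}\sum_{\tau\in\Z}\sum_iC^{(k,\tau,i)}(t-\tau).
\end{equation}

\begin{Theorem}[An undetectable alternative]\label{thm:lower}
The process $X^F$ is regular, geometrically $\beta$-mixing and not INAR($\infty$). For $p\ge2$, let $X^{F,p}$ be the stationary INAR($p$) process with $G=\mathrm{Poi}(1)$, $F_{p-1}=F_p=F$ and $F_j=\delta_0$ otherwise. For every $n$, the total variation distance between the laws of the first $n$ observations of $X^F$ and $X^{F,p}$ is at most
\begin{equation}\label{eq:tv}
2\sum_{k\ge1}(n-p+k)^+(2\alpha)^k\ \le\ 8\alpha\big((n-p)^++2\big).
\end{equation}
\end{Theorem}

The proof is given in Subsection \ref{pr:lower}. The idea is that successive generations of a family in $X^{F,p}$ are about $p$ time units apart. Except near its two ends, the sample rarely sees more than one of them.

Theorem \ref{thm:lower} completes the proof of Theorem \ref{thm:main}. If (i) fails, there is $D\in\N$ with $n-p_n\le D$ for infinitely many $n$. By Assumption \ref{as:C}, we can choose $F$ with $8\alpha(D+2)<1-\gamma$. Along these $n$, any tests of asymptotic level $\gamma$ have power at most $\gamma+8\alpha(D+2)+o(1)$ against $X^F$. Hence (ii) fails.

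\begin{Remark}[Role of the innovations]
The imitating processes have Poi(1) innovations. So the threshold \eqref{eq:threshold} does not move if the innovation distribution under the null is known to be Poisson. If $n-p_n\to-\infty$, the left-hand side of \eqref{eq:tv} tends to zero, and the limiting power against each $X^F$ is at most $\gamma$.
\end{Remark}

\section{Conclusion}\label{sec:concl}

A stationary INAR($p_n$) hypothesis with unspecified innovations can be tested consistently against all regular processes outside INAR($\infty$) exactly when $n-p_n\to\infty$. The threshold is the same for binomial and for unspecified thinning, and it is attained by a test that is valid in finite samples. For orders up to any fixed fraction of $n$, the same test has nearly root-$n$ power among geometrically $\beta$-mixing processes with exponential tails.

These results describe what is statistically possible. The critical values are conservative, and rule (b) becomes active only for extremely large $m$. We have not studied the numerical minimization in \eqref{eq:S}. For a small fixed order, the bootstrap test of \citet{fjw} remains the practical choice. A sharper calibration of rule (a) would be valuable. It also remains open whether the logarithmic factor in Theorem \ref{thm:local} is needed, what the optimal rate is when $n-p=o(n)$, and how the threshold changes for alternatives that are merely ergodic or have infinite mean.

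\appendix
\section{Proofs}\label{sec:proofs}

We use $K\le m$ and two elementary facts. Jensen's and Bernoulli's inequalities give
\begin{equation}\label{eq:elem1}
u^{\alpha_j}\le f_j(u)\le1,\qquad 1-f_j(u)\le\alpha_j\qquad(0<u\le1).
\end{equation}
Moreover, for $a_j,b_j\in[0,1]$ and $x_j\in\N_0$,
\begin{equation}\label{eq:elem2}
\Big|\prod_ja_j^{x_j}-\prod_jb_j^{x_j}\Big|\le\sum_jx_j|a_j-b_j| .
\end{equation}

\subsection{Proof of Proposition \ref{prop:fit}}\label{pr:fit}

This is the recurrence argument of \citet{kac}. Put $B_i=(X_{p+1-i},\ldots,X_{n-i})$. For fixed $y\in\N_0^m$, the events
\[
\{B_i=y,\ B_{i+1}\ne y,\ldots,B_{i+p}\ne y\},\qquad i=0,\ldots,p,
\]
are disjoint and equally likely, so each has probability at most $1/(p+1)$. For $c\in\N$, at most $\binom{cm+m}{m}\le2^{(c+1)m}$ vectors $y$ have entries summing to $cm$ or less. By Markov's inequality,
\[
P(B_j\ne B_0\text{ for }j=1,\ldots,p)\le\frac{\mu}{c}+\frac{2^{(c+1)m}}{p+1}.
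\]
Let first $n\to\infty$ and then $c\to\infty$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:reduce}}\label{pr:reduce}

Write $e_t=e_t(u;\theta)$ at the true parameter. By \eqref{eq:cpgf}, these are martingale differences with $|e_t|\le1$ and conditional variance at most $1/4$. Hence, for $\cF_{t-1}$-measurable $A_t$ with $|A_t|\le T$,
\begin{equation}\label{eq:mart}
E\av{e_tA_t}^2\le\frac{T^2}{4m}.
\end{equation}
In particular, $\Delta=\|\av{e_t\widetilde v_t}\|$ satisfies $E\Delta^2\le1/(4m)$.

Fix $k\in\{1,\ldots,K\}$ and $u\in[1/2,1]$. Separate the near from the distant lags by setting
\[
N_t=\prod_{j\le k}f_j(u)^{X_{t-j}},\qquad
L_t=-\sum_{j>k}X_{t-j}\log f_j(u),\qquad
H_t=g(u)e^{-L_t}.
\]
Then $e_t=u^{X_t}-N_tH_t$. By \eqref{eq:elem1}, the coefficient of $X_{t-j}$ in $L_t$ lies in $[0,\alpha_j]$. Put
\[
\bar L=\av{L_t},\qquad H^0=g(u)e^{-\bar L},\qquad V_k(u)=\av{N_t(H_t-H^0)^2}.
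\]

\emph{Step 1: the monotonicity inequality.} The map $x\mapsto g(u)e^{-x}$ is decreasing and 1-Lipschitz on $[0,\infty)$. Thus $(H_t-H^0)^2\le(H_t-H^0)(\bar L-L_t)$. Multiply by $N_t$, insert $N_tH_t=u^{X_t}-e_t$ and average to obtain
\begin{equation}\label{eq:mono}
V_k(u)\le\av{(u^{X_t}-H^0N_t)(\bar L-L_t)}+\av{e_t(L_t-\bar L)}.
\end{equation}
For a given sample, $u^{X_t}-H^0N_t$ is a function of $Y_t^{(k)}$ with values in $[-1,1]$. Since $L_t$ is linear in the counts, the first term is at most $\sum_{k<j\le p}\alpha_j\rho_{k,j}(I_1)$.

For the second term, let $T=m^{1/4}$ and write $L_t=\min(L_t,T)+(L_t-T)^+$. As $\sum_j\alpha_j\le1$, we have $(L_t-T)^+\le\sum_j\alpha_j(X_{t-j}-T)^+$. The second term is therefore at most
\[
M_k(u)+2\sum_{j\le p}\alpha_j\av{(X_{t-j}-T)^+},\qquad
M_k(u)=\big|\av{e_t\min(L_t,T)}\big|+T\big|\av{e_t}\big| ,
\]
and $EM_k(u)\le T/\sqrt m=m^{-1/4}$ by \eqref{eq:mart}. Integrating over $u=u_0$ and averaging over $k$ gives
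\begin{equation}\label{eq:Vbound}
\frac1K\sum_{k=1}^K\int V_k\,d\nu\le2W+\bar M,\qquad
\bar M=\frac1K\sum_{k=1}^K\int M_k\,d\nu,\qquad E\bar M\le m^{-1/4}.
\end{equation}

\emph{Step 2: absorbing the distant lags into the innovations.} Let $\omega_t$ be the value of $N_t$ at $u=1/2$, so that $0<\omega_t\le N_t$ for all $u\in[1/2,1]$. By \eqref{eq:elem1} and Jensen's inequality, $\av{\omega_t}\ge2^{-\widehat\mu}$. As a function of $u$, each $H_t$ is a pgf, and the weights $\omega_t$ do not depend on $u$. Hence $g^*=\av{\omega_tH_t}/\av{\omega_t}$ is the pgf of a sample-dependent distribution $G^*$. Again by Jensen's inequality,
\[
(g^*(u)-H^0)^2\le\frac{\av{\omega_t(H_t-H^0)^2}}{\av{\omega_t}}\le2^{\widehat\mu}V_k(u).
\]
The parameter $\theta^*=(G^*,F_1,\ldots,F_k,\delta_0,\ldots)$ belongs to $\Theta_\kappa$, and $e_t(u;\theta^*)=e_t+N_t(H_t-g^*)$. Moreover,
\[
\big|\av{N_t(H_t-g^*)\widetilde v_t}\big|\le\av{N_t|H_t-H^0|}+|g^*-H^0|\le2\big(2^{\widehat\mu}V_k\big)^{1/2}.
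\]
Consequently $S_n(\kappa)^2\le2\Delta^2+8\cdot2^{\widehat\mu}\int V_k\,d\nu$. Average over $k$ and use \eqref{eq:Vbound}. The assertion follows with $M=\bar M/2+\Delta^2/8$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:shift}}\label{pr:shift}

Fix $j\le p$, and write $r=r_j$ and $z_i=Z_j(I_i)$. The non-negative variables $z_i$ are defined for all $i\ge1$ from the two-sided process, and they form a stationary sequence. Let $A_i=\{z_i+\cdots+z_{i+r-1}\le rx\}$. If $l$ is the first index in $\{1,\ldots,r\}$ for which $A_l$ occurs, then
\[
\sum_{i=1}^rz_i\one_{A_i}\le z_l+\cdots+z_r\le rx .
\]
If there is no such index, the sum is zero. By stationarity, $E(z_1\one_{A_1})\le x$. Since $\{R_n\le x\}\subseteq A_1$, it remains to multiply by $\alpha_j$ and to sum over $j$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:level}}\label{pr:level}

We may assume $p<n$. As $S_n(p)\le\Delta$ and $E\Delta^2\le1/(4m)$, rule (a) applies with probability at most $\gamma/2$.

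If rule (b) applies, then $R_n<1$, because $S_n(\kappa)\le1$. By Lemma \ref{lem:reduce}, we also have $W>6\sqrt{R_n}/\gamma$ or $M>6m^{-1/4}/\gamma$. The second event has probability at most $\gamma/6$. The first forces $R_n>0$, since $R_n=0$ implies $W=0$. The identity $R^{-1/2}=1+\frac12\int_R^1x^{-3/2}dx$ and Lemma \ref{lem:shift} yield
\[
E\big(WR_n^{-1/2}\one\{0<R_n\le1\}\big)\le1+\frac12\int_0^1x^{-1/2}\,dx=2 .
\]
By Markov's inequality, rule (b) applies with probability at most $\gamma/3+\gamma/6=\gamma/2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cons}}\label{pr:cons}

We need the following consequence of the exponential bound of \citet{azuma}.

\begin{Lemma}\label{lem:conc}
Let $(\mathcal H_t)$ be a filtration, let $h\in\N$, and let $t$ range over $\ell$ consecutive integers. Let $\eta_t$ be $\mathcal H_t$-measurable with $|\eta_t|\le b$ and $E(\eta_t\mid\mathcal H_{t-h})=0$. Let $U_t$ be $\mathcal H_{t-h}$-measurable with values in a fixed set of $J$ elements. Then, for $x>0$,
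\[
P\Big(\sum_z\Big|\sum_t\eta_t\one\{U_t=z\}\Big|>x\ell\Big)\le2^J\exp\Big(-\frac{x^2\ell}{2hb^2}\Big).
\]
\end{Lemma}

\begin{proof}
The sum over $z$ is the maximum of $\Sigma=\sum_t\eta_t\chi(U_t)$ over the $2^J$ functions $\chi$ with values $\pm1$. For fixed $\chi$, the summands in each residue class modulo $h$ are martingale differences bounded by $b$. H\"older's inequality over the $h$ classes gives $Ee^{\lambda\Sigma}\le\exp(h\lambda^2b^2\ell/2)$. Take $\lambda=x/(hb^2)$ and apply Markov's inequality.
\end{proof}

We have $m\to\infty$ and $K\to\infty$, and we may assume $p\le q$. For a vector $y$ of at most $K+1$ counts, let $[y]=y$ if no entry exceeds $K^2$, and $[y]=*$ otherwise. For vectors of a given length, $[y]$ takes at most $J=(K^2+1)^{K+1}+1=o(m)$ values. Also, $\widehat\mu\le m^{-1}\sum_{t=n-2m+1}^nX_t$, so $E\widehat\mu\le2\mu$.

\medskip
\emph{Step 1: $d_q>0$.} Suppose that $\|E(e_0(u_0;\theta^{(i)})v_0)\|\to0$ for some $\theta^{(i)}\in\Theta_q$. Distributions with mean at most one are tight. Along a subsequence, $F_j^{(i)}$ thus converges to some $F_j\in\cC$ for every $j$, and the pgfs converge uniformly on $[0,1]$. By Fatou's lemma, $\sum_j\alpha_j\le1$, and clearly $F_j=\delta_0$ for $j>q$. Choose $k_i\to\infty$ so slowly that $\sum_{j\le k_i}\sup_u|f_j^{(i)}(u)-f_j(u)|\to0$, and put
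\[
N=\prod_{j\ge1}f_j^{X_{-j}},\qquad
N^{(i)}=\prod_{j\le k_i}(f_j^{(i)})^{X_{-j}},\qquad
H^{(i)}=g^{(i)}\prod_{j>k_i}(f_j^{(i)})^{X_{-j}}.
\]
As $\mu<\infty$, all three are almost surely pgfs. By \eqref{eq:elem1} and \eqref{eq:elem2}, $E|N^{(i)}-N|\to0$. Since $H^{(i)}\in[0,1]$ is $\cF_{-k_i}$-measurable, backward martingale convergence and tail triviality give
\[
\big|\operatorname{Cov}(Nv_0,H^{(i)})\big|\le E\big|E(Nv_0\mid\cF_{-k_i})-E(Nv_0)\big|\to0 .
\]
Along a further subsequence, the pgfs $EH^{(i)}$ converge on $[0,1)$ to the generating function $g$ of a sub-probability measure. Therefore
\[
E\big((u_0^{X_0}-g(u_0)N(u_0))\,v_0(\bu)\big)=0
\]
for $\nu$-almost all $\bu$, and by continuity for all $s$, all $u_0\in[1/2,1)$ and all $u_1,\ldots,u_s\in[0,1]$. Comparing coefficients in $u_1,\ldots,u_s$ and letting $s\to\infty$ gives $E(u^{X_0}\mid\cF_{-1})=g(u)N(u)$ on $[1/2,1)$. Both sides are power series, so the identity extends to $[0,1)$. Letting $u\uparrow1$ shows that $g$ has total mass one. Thus $(X_t)$ is INAR($q$), a contradiction.

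\medskip
\emph{Step 2: $E(d_q-S_n(\kappa))^+\to0$.} Fix $\delta\in(0,1)$ and let $i_0=\lceil1/\delta\rceil$. Choose $k_1$ with $2^{-k_1}\le\delta^2$. Given $k_i$, write $\pi_y=P(Y_0^{(k_i)}=y)$ and choose $k_{i+1}>k_i$ with
\[
\sum_yE\big|P(Y_0^{(k_i)}=y\mid\cF_{-k_{i+1}})-\pi_y\big|\le\delta/i_0 .
\]
This is possible by tail triviality and dominated convergence. For $i\le i_0$, let $U_t=(X_{t-j})_{k_{i+1}<j\le K}$ and
\[
D_i=\sum_y\sup_{|\chi|\le1}\big|\av{(\one\{Y_t^{(k_i)}=y\}-\pi_y)\,\chi(U_t)}\big| .
\]
Fix $y$, and put $h=k_{i+1}$ and $\eta_t=\one\{Y_t^{(k_i)}=y\}-P(Y_t^{(k_i)}=y\mid\cF_{t-h})$. Then
\[
\sup_{|\chi|\le1}\big|\av{\eta_t\chi(U_t)}\big|\le\sum_z\big|\av{\eta_t\one\{[U_t]=z\}}\big|+\av{\one\{[U_t]=*\}} .
\]
The first term is at most one and tends to zero in probability, by Lemma \ref{lem:conc} and $J=o(m)$. The second has mean at most $\mu/K$. As the $y$-th summand of $D_i$ has mean at most $2\pi_y$, we may take the limit superior term by term and obtain $\limsup_nED_i\le\delta/i_0$.

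Now let $\theta\in\Theta_\kappa$ be arbitrary. Some $i\le i_0$ satisfies $\sum_{k_i<j\le k_{i+1}}\alpha_j\le\delta$. Let $\theta^*\in\Theta_q$ have the counting distributions $F_1,\ldots,F_{k_i},\delta_0,\ldots$ and the innovation pgf $g\,\av{\prod_{j>k_{i+1}}f_j^{X_{t-j}}}$. For $s\le k_1$, we transform $\av{e_t(u_0;\theta)\widetilde v_t}$ into the value of $E(e_0(u_0;\cdot)v_0)$ at $\theta^*$ in three moves.
\begin{itemize}
\item Replacing $\widetilde v_t$ by $v_t$ costs at most $k_1/m$.
\item Dropping the factors with $k_i<j\le k_{i+1}$ costs at most $\delta\widehat\mu$, by \eqref{eq:elem1} and \eqref{eq:elem2}.
\item Both $u_0^{X_t}v_t$ and $v_t\prod_{j\le k_i}f_j^{X_{t-j}}$ are functions of $Y_t^{(k_i)}$, and $\prod_{j>k_{i+1}}f_j^{X_{t-j}}$ is a function of $U_t$. Replacing the first two by their expectations costs at most $2D_i$.
\end{itemize}
On the set $\{s>k_1\}$, which has $\nu$-measure at most $\delta^2$, the two functions differ by at most 2. Hence
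\[
S_n(\kappa)\ge d_q-\frac{k_1}m-\delta\widehat\mu-2\sum_{i\le i_0}D_i-2\delta ,
\]
and $\limsup_nE(d_q-S_n(\kappa))^+\le(2\mu+4)\delta$. Let $\delta\to0$.

\medskip
\emph{Step 3: $R_n\to0$ in probability.} Let $T_j=I_1\cup\cdots\cup I_{r_j}$. For $t\in T_j$ we have $1\le t-j\le n-j$, and $n-j\le2r_jm$. So for every non-negative, integrable, stationary and ergodic sequence $(A_t)$, the ergodic theorem gives
\begin{equation}\label{eq:erg}
\max_{j\le p}\frac1{r_jm}\sum_{t\in T_j}A_{t-j}\le2\sup_{\ell\ge m}\frac1\ell\sum_{t=1}^\ell A_t\longrightarrow2EA_0\quad\text{a.s.}
\end{equation}
Fix $\delta>0$. Choose $b\ge1$ with $E(X_0-b)^+\le\delta$, and put $X_t'=\min(X_t,b)$ and $\mu'=EX_0'$. By tail triviality, there is $h\in\N$ with $E|E(X_0'\mid\cG_h)-\mu'|\le\delta$. Write
\[
X_t-\mu'=\eta_t+\zeta_t,\qquad \eta_t=X_t'-E(X_t'\mid\cG_{t+h}).
\]
Then $|\eta_t|\le b$, and $(\zeta_t)$ is stationary and ergodic with $E|\zeta_0|\le2\delta$.

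By \eqref{eq:erg}, the last term of $Z_j$ in \eqref{eq:R} contributes at most $2\delta+o_P(1)$ to $R_n$. For each $j$, at most $h$ indices $k<j$ satisfy $j-k<h$. As $\rho_{k,j}(I)\le2\bar X_{I,j}$, they contribute $O_P(h/K)=o_P(1)$, again by \eqref{eq:erg}.

It remains to treat $k\le K$ with $j-k\ge h$. The quantity $\rho_{k,j}(I)$ is at most twice the same expression with $\bar X_{I,j}$ replaced by $\mu'$, because that expression also bounds $|\bar X_{I,j}-\mu'|$. With $r=r_j$, it follows that
\begin{equation}\label{eq:three}
\begin{split}
\frac1{2r}\sum_{i=1}^r\rho_{k,j}(I_i)\le{}&\frac1{rm}\sum_{t\in T_j}|\zeta_{t-j}|
+\frac b{rm}\sum_{t\in T_j}\one\{[Y_t^{(k)}]=*\}\\
&+\frac1{rm}\sum_{i=1}^r\sum_z\Big|\sum_{t\in I_i}\eta_{t-j}\one\{[Y_t^{(k)}]=z\}\Big| .
\end{split}
\end{equation}
We bound the three terms uniformly in $j$ and $k$. The first is at most $4\delta+o_P(1)$ by \eqref{eq:erg}. The indicator in the second is at most $K^{-2}(X_t+\cdots+X_{t-K})$, so this term is at most
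\[
\frac{2b(K+1)}{K^2}\,\sup_{\ell\ge1}\frac1\ell\sum_{t=n-\ell+1}^nX_t=o_P(1).
\]
Here the supremum is almost surely finite, and its law does not depend on $n$.

For the third term, apply Lemma \ref{lem:conc} in reversed time. Indeed, $\eta_{t-j}$ is $\cG_{t-j}$-measurable and has conditional mean zero given $\cG_{t-j+h}$. The vector $Y_t^{(k)}$ is $\cG_{t-j+h}$-measurable because $j-k\ge h$. The pair consisting of the block index and $[Y_t^{(k)}]$ takes at most $rJ$ values. For each $r$, at most $m$ lags have $r_j=r$. Hence the probability that the third term exceeds $\delta$ for some $j$ and $k$ is at most
\[
Km\sum_{r\ge1}\Big(2^J\exp\Big(-\frac{\delta^2m}{2hb^2}\Big)\Big)^r\longrightarrow0 .
\]
Altogether $R_n\le12\delta+o_P(1)$, and $\delta$ was arbitrary.

\medskip
By Step 3 and $\widehat\mu=O_P(1)$, the right-hand side of rule (b) tends to zero in probability. By Steps 1 and 2, its left-hand side exceeds $d_q^2/2>0$ with probability tending to one. \hfill$\square$

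\subsection{Proof of Theorem \ref{thm:local}}\label{pr:local}

\emph{Part (i).} Constants depend on $a$ only until the last step. Choose $B=\lceil C_0\log n\rceil$ such that $2nP(X_0>B)\le1/(2n)$. With probability at least $1-1/(2n)$, all of $X_{2-n},\ldots,X_n$ are at most $B$.

For $\mathcal J\subseteq\{0,\ldots,n\}$ with $|\mathcal J|=d\ge1$ and thresholds $x_j\in\{0,\ldots,B-1\}$, consider
\[
A_t=\one\{X_{t-j}\le x_j\text{ for all }j\in\mathcal J\},\qquad p<t\le n.
\]
Let $h=\lceil C_1d\log n\rceil$. We use the coloring method of \citet{janson}. Join two times $t\ne t'$ if the sets $t-\mathcal J$ and $t'-\mathcal J$ are at distance less than $h$. All degrees are below $2hd^2$, so the times split into at most $2hd^2$ classes without internal edges.

For a class $\mathcal T$, cut $\bigcup_{t\in\mathcal T}(t-\mathcal J)$ wherever consecutive points are at least $h$ apart. This gives at most $2n$ pieces, each contained in a single set $t-\mathcal J$. By induction from the definition of $\beta(h)$, the joint law of the counts on these pieces is within total variation distance $2n\beta(h)$ of the product of their laws; see also \citet{yu}. Under the product law, the $A_t$, $t\in\mathcal T$, are independent, and their means change by at most $2n\beta(h)$. Hoeffding's inequality gives
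\[
\Big|\sum_{t\in\mathcal T}(A_t-EA_t)\Big|\le\sqrt{h|\mathcal T|}+2n\beta(h)|\mathcal T|
\]
except with probability $2e^{-2h}+2n\beta(h)$. For given $d$, there are at most $((n+1)B)^d$ choices of $\mathcal J$ and $(x_j)$, each with at most $n$ non-empty classes. For large $C_1$, the exceptional probabilities add up to at most $1/(2n)$ over all $d$. Outside the exceptional events, summation over the classes and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:boxes}
|\av{A_t}-EA_t|\le C_2\,d^2\,\frac{\log n}{\sqrt m}\qquad\text{for all }\mathcal J\text{ and }(x_j).
\end{equation}

We work on the event, of probability at least $1-1/n$, where \eqref{eq:boxes} holds and $X_{2-n},\ldots,X_n\le B$. For $z\in[0,1]^{n+1}$, let $\Pi_t(z)=\prod_{j=0}^nz_j^{X_{t-j}}$. Take independent auxiliary variables $\Gamma_j\in\N_0\cup\{\infty\}$ with $P(\Gamma_j\ge x)=z_j^x$, and put $\mathcal J=\{j:\Gamma_j<B\}$. Then
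\[
\prod_{j=0}^nz_j^{\min(X_{t-j},B)}=E_\Gamma\one\{X_{t-j}\le\Gamma_j\text{ for all }j\in\mathcal J\}.
\]
We have $E_\Gamma|\mathcal J|^2\le\lambda+\lambda^2$ with $\lambda=\lambda(z)=\sum_j(1-z_j^B)$. Truncation at $B$ changes $E\Pi_t(z)$ by at most $1/n$. So \eqref{eq:boxes} implies, simultaneously for all $z$,
\[
|\av{\Pi_t(z)}-E\Pi_t(z)|\le C_3(1+\lambda(z))^2\,\frac{\log n}{\sqrt m}.
\]
For $\theta\in\Theta_p$ and $s\le n$, we can write $e_t(u_0;\theta)v_t=\Pi_t(z)-g(u_0)\Pi_t(z')$ with $\lambda(z)\le s+1$ and $\lambda(z')\le s+B$. The last bound uses $1-f_j^B\le B\alpha_j$ for $j>s$. Replacing $v_t$ by $\widetilde v_t$ costs at most $s/m$. Hence
\[
\sup_{\theta\in\Theta_p}\big|\av{e_t(u_0;\theta)\widetilde v_t}-E(e_0(u_0;\theta)v_0)\big|\le C_4(s+B)^2\,\frac{\log n}{\sqrt m}.
\]
For $s>n$ this is trivial, since the left-hand side is at most 2. Taking norms gives $|S_n(p)-d_p|\le C_5(\log n)^3/\sqrt m$. Rule (a) therefore applies if $C(a,\gamma)$ is large enough.

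\medskip
\emph{Part (ii).} Let $(X_t)$ be the stationary Markov chain on $\{0,1\}$ that changes state with probability $(1+\delta)/2$. It has $\beta(h)\le2^{-h}$, so it lies in $\mathcal M(a)$. For $\theta\in\Theta_\infty$, put $\bar e(x,x')=E(e_0(u;\theta)\mid X_{-1}=x,X_{-2}=x')$. By the Markov property,
\[
\bar e(1,0)-\bar e(0,0)=\delta(1-u)+g(u)\big(1-f_1(u)\big)E\Big(\prod_{j\ge3}f_j(u)^{X_{-j}}\,\Big|\,X_{-2}=0\Big)\ge\delta(1-u).
\]
For $s=2$, the function $E(e_0v_0)$ is a polynomial in $(u_1,u_2)$ with the four coefficients $P(X_{-1}=x,X_{-2}=x')\,\bar e(x,x')$. These probabilities are at least $1/8$, so one coefficient has modulus at least $\delta(1-u_0)/16$. All norms on this four-dimensional space are equivalent, which gives $d_p\ge d_\infty\ge c\delta$.

An i.i.d.\ Bernoulli$(1/2)$ sequence satisfies $H_0(p)$ for every $p$. On $n$ observations, the Kullback--Leibler divergence of the chain from this sequence is at most $n\delta^2$. Pinsker's inequality yields the bound on the power. \hfill$\square$

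\subsection{Proof of Theorem \ref{thm:lower}}\label{pr:lower}

\emph{Step 1: regularity.} The configuration $C_k$ is supported on $\{0,\ldots,k\}$, and its expected size is $(2\alpha)^k$. Thus $X^F$ is strictly stationary with mean $1/(1-2\alpha)$, and $P(C_k\ne0)\le(2\alpha)^k$. Only the summands of \eqref{eq:XF} with $\tau\le0$ and $\tau+k\ge h$ can affect both $(X_t^F)_{t\le0}$ and $(X_t^F)_{t\ge h}$. Without them, the two halves are independent. They all vanish except with probability at most $\sum_{k\ge h}k(2\alpha)^k$. Hence $\beta(h)$ decays geometrically, and $X^F$ is regular.

\medskip
\emph{Step 2: $X^F$ is not INAR($\infty$).} By the covariance formula for Poisson sums, the spectral density of $X^F$ is proportional to $\sum_k\psi_k(\omega)$, where $\psi_k(\omega)=E|\sum_lC_k(l)e^{\mathrm il\omega}|^2$. We have $\psi_0=1$, and conditioning on generation $k$ gives
\[
\psi_{k+1}(\omega)=\alpha^2|1+e^{\mathrm i\omega}|^2\psi_k(\omega)+2\sigma^2(2\alpha)^k .
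\]
Summation yields
\[
\sum_{k\ge0}\psi_k(\omega)=\frac{1+2\sigma^2/(1-2\alpha)}{1-2\alpha^2-2\alpha^2\cos\omega},
\]
which is the spectrum of a causal AR(1) process. The best linear predictor of $X_0^F$ from its entire past thus depends on $X_{-1}^F$ only.

If $X^F$ were INAR($\infty$), its conditional mean would be $E\varepsilon_0+\sum_j\alpha_jX_{-j}^F$. This series converges in $L_2$, so it would equal the best linear predictor. In particular,
\begin{equation}\label{eq:zeros}
E(X_0^F\mid X_{-1}^F=0)=E(X_0^F\mid X_{-1}^F=X_{-2}^F=0).
\end{equation}
The non-zero summands of \eqref{eq:XF} form a Poisson process of clusters. Conditioning on zeros at given times deletes the clusters that occupy these times and leaves the others unchanged. The left-hand side of \eqref{eq:zeros} therefore exceeds the right-hand side by the expected contribution at time $0$ of the clusters that occupy $-2$ but not $-1$. Taking $k=2$ and $\tau=-2$, this is at least
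\[
P\big(C_2(0)>0,\ C_2(1)=0,\ C_2(2)>0\big),
\]
which is positive because $0<F(\{0\})<1$. This contradicts \eqref{eq:zeros}.

\medskip
\emph{Step 3: the total variation bound.} As in the cluster representation of \citet{oakes}, $X^{F,p}$ is the superposition of the independent families of a Poi(1) number of immigrants at each time $\tau$. Generation $k$ of such a family has the law of $C_k$ shifted by $\tau+k(p-1)$. It is supported on $[\tau+k(p-1),\,\tau+kp]$. Let $V_{\tau,k}\in\N_0^n$ be its restriction to $\{1,\ldots,n\}$.

The samples of $X^{F,p}$ and $X^F$ are compound Poisson vectors. Their finite intensity measures on $\N_0^n\setminus\{0\}$ are
\[
\sum_\tau P\Big(\sum_kV_{\tau,k}\in\cdot\Big)\qquad\text{and}\qquad\sum_\tau\sum_kP(V_{\tau,k}\in\cdot),
\]
respectively. For the second measure, we have shifted the index $\tau$ in \eqref{eq:XF} by $k(p-1)$. Let $N_\tau$ be the number of $k$ with $V_{\tau,k}\ne0$. Both measures dominate $\sum_\tau P(\sum_kV_{\tau,k}\in\cdot\,,\,N_\tau=1)$. The remainders have masses $\sum_\tau P(N_\tau\ge2)$ and $\sum_\tau E(N_\tau\one\{N_\tau\ge2\})$. Use the same points for the common part, and couple the two remaining Poisson numbers of points monotonically. The samples then differ with probability at most the larger mass, which is at most $2\sum_\tau E(N_\tau-1)^+$.

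Now $(N_\tau-1)^+$ counts the generations $k\ge1$ that meet the sample after an earlier generation has done so. Such a generation is non-empty, which has probability at most $(2\alpha)^k$. It also requires $\tau+(k-1)p\ge1$ and $\tau+k(p-1)\le n$. Exactly $(n-p+k)^+$ integers $\tau$ satisfy both inequalities, which proves the first bound in \eqref{eq:tv}. The second follows from $\sum_{k\ge1}(2\alpha)^k\le4\alpha$ and $\sum_{k\ge1}k(2\alpha)^k\le8\alpha$. \hfill$\square$

\end{document}
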